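# Normal Forms for Partitionable Kernels of Every Hidden Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partitionable kernels yield mapping kernels that can be computed by dynamic programming, at a cost governed by their hidden degree. Shin (2013) described the partitionable kernels of hidden degree two by three normal forms with at most one adjustable parameter, and left hidden degree three open. In this paper, we treat every hidden degree. We give complete and irredundant normal forms up to hidden degree four, and show that parameters can be avoided exactly when the hidden degree is at most three. For hidden degree $n$, we prove that the optimal number of parameters is $n^3/24+O(n^2)$. The leading term does not change if we consider only positive definite kernels, or if we allow normal forms to include $o(n^2)$ auxiliary kernels.

## 1. Introduction

A class of kernels is useful in practice when its members are positive definite, cheap to evaluate, and indexed by few enough parameters to be searched. For strings, trees and graphs, a standard source of such classes is the mapping kernel of Shin & Kuboyama (2008), which extends the convolution kernel of Haussler (1999):
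$$K(x,y)=\sum_{(\boldsymbol x',\boldsymbol y')\in M_{x,y}}\kappa(\boldsymbol x',\boldsymbol y').$$
Here $M_{x,y}$ is a set of pairs of equally long strings extracted from $x$ and $y$.

Shin (2011) showed that, for suitable $M_{x,y}$, the kernel $K$ satisfies recurrence formulas whenever $\kappa$ is *partitionable*. These formulas evaluate a family of kernels simultaneously, and the least size of such a family is the *hidden degree* of $\kappa$. Hidden degree one gives products of character-wise kernels. For hidden degree two, Shin (2013) found three normal forms with at most one parameter, which makes a grid search possible. He proposed hidden degree three as future work.

This raises two questions. What are the normal forms beyond hidden degree two? How many parameters must they have as the hidden degree grows?

Our starting point is that the hidden degree equals the dimension of the *syntactic algebra*, which Reutenauer (1980) attached to a formal series. Algebras of dimension at most four are classical objects (see Gabriel (1975) for algebraically closed fields). Selecting the real syntactic ones answers the first question for hidden degrees three and four. It also removes the parameter from hidden degree two.

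The second question is the main subject of this paper. The closest results concern arbitrary algebras, and descend from the enumeration of $p$-groups by Higman (1960) and Sims (1965). Associative algebras of dimension $n$ depend on $(\frac4{27}+o(1))n^3$ parameters (Neretin, 1987), and commutative ones on $(\frac2{27}+o(1))n^3$ (Poonen, 2008). Blackburn & McLean (2022) and Li & Qiao (2026) treat the corresponding enumeration of finite rings. These results do not determine the answer for kernels. The algebras that give their lower bounds have large subspaces annihilated by the radical on both sides, and are not syntactic.

We prove that the answer is $n^3/24+O(n^2)$. From Sims we borrow the idea of first fixing the multiplication by a few elements. We then show that the remaining freedom is a space of trilinear forms obeying a rotation constraint, and we bound the dimension of such spaces sharply. A stability argument for this bound gives the error term.

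## 2. Partitionable kernels and their algebras

We first recall the definitions of Shin (2011; 2013). Let $\Sigma$ be an alphabet and $\Gamma=\Sigma\times\Sigma$. A pair $(\boldsymbol x,\boldsymbol y)$ of equally long strings is a word over $\Gamma$, so an *integral kernel* is a function $\kappa:\Gamma^*\to\mathbb R$.

**Definition 1** *A family $\boldsymbol\kappa=(\kappa_1,\dots,\kappa_N)$ of integral kernels is* partitionable, *with associated $N\times N$ matrices $\mathbf Q_1,\dots,\mathbf Q_N$, if*
$$\kappa_i(ww')=\boldsymbol\kappa(w)\,\mathbf Q_i\,\boldsymbol\kappa(w')^{\mathsf T}\qquad(w,w'\in\Gamma^*,\ 1\le i\le N).$$
*The* hidden degree *$\mathrm{hd}(\kappa)$ of $\kappa\neq0$ is the least size $N$ of a partitionable family that contains $\kappa$.*

**Theorem 1 (Shin (2013, Theorem 4))** *A kernel of hidden degree two is a linear combination of a partitionable pair whose matrices $(\mathbf Q_1,\mathbf Q_2)$ are one of*
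$$\left(\begin{bmatrix}1&0\\0&0\end{bmatrix},\begin{bmatrix}0&0\\0&1\end{bmatrix}\right),\quad
\left(\begin{bmatrix}1&0\\0&\beta\end{bmatrix},\begin{bmatrix}0&1\\1&0\end{bmatrix}\right),\quad
\left(\begin{bmatrix}1&0\\0&\beta\end{bmatrix},\begin{bmatrix}0&1\\1&1\end{bmatrix}\right).$$

These are called Types I, II and III. The next definition measures how economical a theorem of this kind can be.

**Definition 2** *A* type *of size $N$ with $p$ parameters is a semialgebraic map $\beta\mapsto(\mathbf Q_1(\beta),\dots,\mathbf Q_N(\beta))$ defined on a subset of $\mathbb R^p$. A kernel* belongs *to the type if it is a linear combination of a partitionable family with the matrices $\mathbf Q_i(\beta)$ for some $\beta$.*

*For $N\ge n$, let $p(n,N)$ be the least $p$ such that finitely many types, of size at most $N$ and with at most $p$ parameters, contain all kernels of hidden degree $n$ over all alphabets. Put $p(n)=p(n,n)$.*

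As in Theorem 1, the character-wise kernels and the coefficients of the linear combination are free and are not counted. Theorem 1 gives $p(2)\le1$.

An *algebra* means a real associative algebra with identity, and ideals are two-sided unless stated otherwise. Let $A$ be an algebra with basis $e_1,\dots,e_N$ and structure constants $e_ae_b=\sum_i\mathbf Q_i[a,b]e_i$. Any map $\varphi:\Gamma\to A$ extends multiplicatively to $\Gamma^*$. The coordinates of $\varphi(w)$ then form a partitionable family with the matrices $\mathbf Q_i$, which we call a *family of $A$*. Its linear combinations are the kernels
$$\kappa(\boldsymbol x,\boldsymbol y)=\lambda\big(\varphi(x_1,y_1)\cdots\varphi(x_k,y_k)\big),\qquad\lambda\in A^*.\tag{1}$$

We call $\lambda$ *faithful* if $\ker\lambda$ contains no nonzero ideal, and we call $A$ *syntactic* if it has a faithful functional. Formula (1) is *reduced* if $\lambda$ is faithful and $\varphi(\Gamma)$ generates $A$. Lemma 1 transfers Reutenauer's construction to our setting.

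**Lemma 1** *A partitionable kernel $\kappa\ne0$ has a reduced expression (1). Its algebra $A_\kappa$ is unique up to isomorphism, and $\dim A_\kappa=\mathrm{hd}(\kappa)$. If $\kappa$ is a linear combination of a partitionable family of size $N$, then $N\ge\mathrm{hd}(\kappa)$. In case of equality, the associated matrices are structure constants of $A_\kappa$.*

*Proof.* Extend $\kappa$ linearly to the free algebra $F=\mathbb R\langle\Gamma\rangle$, and let $I$ be the largest ideal in $\ker\kappa$. Then $A_\kappa=F/I$ gives a reduced expression. For any reduced expression, the kernel of the surjection $F\to A$ lies in $I$, and the image of $I$ is zero by faithfulness. Hence $A\cong A_\kappa$.

Let $\kappa$ be a linear combination of a partitionable family $\boldsymbol\kappa$ of size $N$. The linear map $\boldsymbol\kappa:F\to\mathbb R^N$ is multiplicative for the product $\xi*\eta=(\xi\mathbf Q_i\eta^{\mathsf T})_i$. Its kernel is an ideal in $\ker\kappa$, so $A_\kappa$ is a quotient of its image. Thus $\dim A_\kappa\le N$, and equality forces $A_\kappa\cong(\mathbb R^N,*)$.

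Finally, a basis of $A_\kappa$ whose first coordinate function is $\lambda$ gives a family of size $\dim A_\kappa$ that contains $\kappa$. □

Every finite-dimensional syntactic algebra occurs as some $A_\kappa$: take $\Sigma$ large enough, and let $\varphi(\Gamma)$ contain a basis.

## 3. Characterization of partitionable kernels with arbitrary hidden degree

### 3.1. The main theorem

We call the algebras of Table 1 *blocks*. They are defined as follows.

- $D_d=\mathbb R[t]/(t^d)$, $U$ is the algebra of upper triangular $2\times2$ matrices, and $\mathbb H$ is the quaternion algebra.
- $C^\pm=\mathbb C\oplus\mathbb Ct$, with $t^2=0$ and $t\mathrm i=\pm\mathrm it$.
- $U_{ij}$ has basis $e_1,e_2,s,t$. Here $e_1,e_2$ are orthogonal idempotents with sum $1$, $s=e_1se_2$, $t=e_ite_j$, and $s^2=st=ts=t^2=0$.
- $E(G)$ has basis $1,t_1,t_2,\omega$. Here $t_at_b=G[a,b]\omega$, and $\omega$ annihilates $t_1,t_2,\omega$ on both sides.

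We use the matrices
$$G^{\pm}=\begin{bmatrix}1&0\\0&\pm1\end{bmatrix},\qquad G^{\wedge}=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad G_\beta=\begin{bmatrix}1&1\\-1&\beta\end{bmatrix}.$$

*Table 1.* The blocks

| Dimension | Blocks |
|---|---|
| 1 | $\mathbb R$ |
| 2 | $\mathbb C,\ D_2$ |
| 3 | $D_3,\ U$ |
| 4 | $M_2(\mathbb R),\ \mathbb H,\ D_4,\ C^+,\ C^-,\ U_{11},\ U_{22},\ U_{21},\ E(G^+),\ E(G^-),\ E(G^\wedge)$, and $E(G_\beta)$ for $\beta\in\mathbb R$ |

*Table 2.* Families of the blocks of dimension at most three. The character-wise kernels $g,g',h,h'$ are arbitrary, and $g_i$ stands for $g(x_i,y_i)$.

| Block | Members of the family |
|---|---|
| $\mathbb R$ | $\prod_i g_i$ |
| $\mathbb C$ | the real and imaginary parts of $\prod_i(g_i+\sqrt{-1}\,h_i)$ |
| $D_2$ | $\prod_ig_i$ and $\sum_ih_i\prod_{j\ne i}g_j$ |
| $D_3$ | the coefficients of $1,t,t^2$ in $\prod_i(g_i+h_it+h_i't^2)$ |
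| $U$ | $\prod_ig_i$, $\prod_ig_i'$ and $\sum_i\big(\prod_{j<i}g_j\big)h_i\big(\prod_{j>i}g_j'\big)$ |

**Theorem 2**

1. *A kernel of hidden degree $n\le4$ is a linear combination of the members of families of blocks whose dimensions add up to $n$. The multiset of these blocks is determined by the kernel, and every such multiset occurs. In particular, the types are:*
   - *for $n=2$: $\mathbb R^2$, $\mathbb C$ and $D_2$;*
   - *for $n=3$: $\mathbb R^3$, $\mathbb R\times\mathbb C$, $\mathbb R\times D_2$, $D_3$ and $U$;*
   - *for $n=4$: nineteen types without parameters, and $E(G_\beta)$.*
2. *We have $p(n)=0$ if and only if $n\le3$. Moreover, $p(4)=1$.*
3. *Uniformly for $N\ge n$, we have $p(n,N)=n^3/24+O(nN)$. In particular,*
$$p(n)=\frac{n^3}{24}+O(n^2).$$
*The same estimates hold if the types need only contain the positive definite kernels.*

**Example 1** *Types I, II and III of Theorem 1 are the algebras $\mathbb R^2$, $\mathbb R[t]/(t^2-\beta)$ and $\mathbb R[t]/(t^2-t-\beta)$. Each of the last two is $\mathbb R^2$, $D_2$ or $\mathbb C$, according as the discriminant is positive, zero or negative.*

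**Example 2** *Let $|\Sigma|\ge2$ and $0<\rho<1$. The discounted match count $\sum_i\rho^{i-1}\delta_{x_i,y_i}$ is positive definite and lies in a family of $U$. It depends on the order of the positions, whereas the families of $\mathbb R$, $\mathbb C$ and $D_2$ do not. Its hidden degree is therefore three.*

### 3.2. Preliminaries

All constants implied by $O(\cdot)$ are absolute. Lemmas 2, 3 and 5 are proved in Appendices A, B and C.

**Lemma 2** *The syntactic algebras of dimension at most four that are not direct products of two nonzero algebras are exactly the blocks. The blocks are pairwise non-isomorphic.*

The constant $1/24$ comes from the following extremal problem. Let $V$ be a real vector space of dimension $m$, and let $W\subseteq V^*\oplus V^*$ be a subspace of dimension $s$. Let $T(W)$ be the space of trilinear forms $f$ on $V$ such that
$$\big(f(x,y,\cdot),\,f(\cdot,x,y)\big)\in W\quad\text{for all }x,y\in V.$$
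Put
$$a=\dim\big(W\cap(V^*\oplus0)\big),\quad b=\dim\big(W\cap(0\oplus V^*)\big),\quad q=s-a,\quad c=s-a-b.$$
Thus $q$ is the dimension of the second projection of $W$, and $0\le c\le q\le m$.

**Lemma 3** *We have*
$$\dim T(W)\le aqm+\frac{c^3+2c}{3}.\tag{2}$$
*If $m+s\le n$, then $e=n-2c$ satisfies $e\ge a+b$, and*
$$\dim T(W)\le\frac{n^3}{24}-\frac{en^2}{216}+\frac n3.\tag{3}$$

For the rest of this subsection, $A$ is an $n$-dimensional algebra with a faithful functional $\lambda$. Let $B\ni1$ be a subalgebra, and put $V=A/B$ and $m=\dim V$. Let $\Theta=\Theta(A,\lambda,B)$ be the space of bilinear maps $\theta:A\times A\to B$ that satisfy $\theta(B,A)=\theta(A,B)=0$, $\lambda\circ\theta=0$, and the Hochschild cocycle identity
$$\theta(x,y)z+\theta(xy,z)=x\theta(y,z)+\theta(x,yz).\tag{4}$$
For a subspace $\Theta'\subseteq\Theta$, let $L(\Theta')\subseteq B$ be the span of all values of its members, and let
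$$W(\Theta')=\{(\lambda(w\,\cdot),\lambda(\cdot\,w)) : w\in L(\Theta')\}.$$

**Lemma 4** *We have $W(\Theta')\subseteq V^*\oplus V^*$, $m+\dim W(\Theta')\le n$, and $\dim\Theta'\le\dim T(W(\Theta'))$. In particular, $\dim\Theta\le n^3/24+n/3$.*

*Proof.* Applying $\lambda$ to (4) lets us define
$$f_\theta(x,y,z)=\lambda(\theta(x,y)z)=\lambda(x\theta(y,z)).\tag{5}$$
The two expressions show that $f_\theta$ vanishes when any argument is in $B$. Hence $W(\Theta')\subseteq V^*\oplus V^*$, and $f_\theta\in T(W(\Theta'))$ for $\theta\in\Theta'$. Also, $\dim W(\Theta')\le\dim B=n-m$.

If $f_\theta=0$, all values of $\theta$ lie in the right ideal $\{w:\lambda(wA)=0\}$. By (4), so does every $x\theta(y,z)$. Thus $\lambda(A\theta(y,z)A)=0$, and faithfulness gives $\theta=0$. So the linear map $\theta\mapsto f_\theta$ is injective. The last claim follows from (3). □

When this bound is nearly attained, $A$ has a restricted structure.

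**Lemma 5** *There is an absolute constant $\varepsilon>0$ with the following property. Suppose that $1\le\ell\le\varepsilon n$ and $\dim\Theta\ge n^3/24-\ell n^2$. Then there are an algebra homomorphism $\chi:A\to\mathbb R$ with kernel $\mathfrak m$, a subspace $L\subseteq A$ and an element $\omega\in A$ such that*
$$\mathfrak mL+L\mathfrak m\subseteq\mathbb R\omega\qquad\text{and}\qquad\dim\big((\mathfrak m^2+L)/L\big)=O(\ell).$$

We next specify the subalgebras $B$ to which these lemmas will be applied.

**Definition 3** *A* frame of size $r$ *for $A$ consists of a functional $\chi$, an element $\omega$, a subspace $L$, elements $u_1,\dots,u_r,v_1,\dots,v_r$, and two bases $(x_i)$, $(y_j)$ of $A$. Writing $B$ for the subalgebra generated by $1$, $L$ and all $u_a,v_b$, we require:*

*(F1) $xw-\chi(x)w\in\mathbb R\omega$ and $wx-\chi(x)w\in\mathbb R\omega$ for all $x\in A$ and $w\in L$;*

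*(F2) $x_iy_j\in B+\sum_b\mathbb R\,x_iv_b+\sum_a\mathbb R\,u_ay_j$ for all $i,j$.*

**Lemma 6** *Suppose that $\chi,\omega,L$ satisfy (F1). Let $H$ be a subspace with $H+\mathbb R1=A$, let $H^2$ be the span of its products, and put $t=\dim((H^2+L)/L)$. Then $A$ has a frame of size $\lfloor\sqrt t\rfloor+1$.*

*Proof.* Let $h=\lfloor\sqrt t\rfloor$. For $u_0,\dots,u_h,v_0,\dots,v_h\in H$, consider the classes $u_av_b+L$. Since $(h+1)^2>t$, they are linearly dependent. Choose a tuple for which their rank takes its maximum value $\rho$. After permuting the $u_a$ and the $v_b$ separately, we may assume that the class of $u_0v_0$ is in the span of the others.

The tuples for which the classes with $(a,b)\ne(0,0)$ have rank $\rho$ therefore form a nonempty Zariski open set $\Omega$. By maximality of $\rho$, the class of $u_0v_0$ is in the span of the others throughout $\Omega$.

Fix the $u_a,v_b$ with $a,b\ge1$ from a point of $\Omega$. The pairs $(u_0,v_0)$ that complete them to a point of $\Omega$ form a nonempty Zariski open subset of $H\times H$. Finitely many nonempty Zariski open subsets of a real vector space have a common point. Hence $H$ has bases $(x_i),(y_j)$ such that every $(x_i,y_j)$ is such a pair, and these pairs satisfy (F2).

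Finally, put $u_{h+1}=v_{h+1}=1$, and append $1$ to both bases if $H\neq A$. Then (F2) holds for all pairs. □

We also use the following standard facts (van den Dries, 1998, Chapters 2–4).

- Sets that are first-order definable over the ordered field $\mathbb R$ are semialgebraic.
- Semialgebraic maps do not increase dimension, and a finite union has the largest dimension of its members.
- If a semialgebraic map $Y\to\mathbb R^D$ has fibers of dimension at most $d$, then $\dim Y\le D+d$.
- A semialgebraic set of dimension $d$ is a finite union of semialgebraic images of cubes $(0,1)^j$ with $j\le d$.

### 3.3. A proof of Theorem 2

**Parts 1 and 2.** A finite-dimensional algebra is uniquely a product of indecomposable factors. The ideals of a product are products of ideals, so a product is syntactic exactly when all of its factors are. Part 1 now follows from Lemmas 1 and 2. For $n=4$, the partitions $1+1+1+1$, $2+1+1$, $2+2$ and $3+1$ give $1+2+3+2=8$ types. There are eleven further blocks besides $E(G_\beta)$.

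Thus $p(n)=0$ for $n\le3$, and $p(4)\le1$. For $n\ge4$, the syntactic algebras $E(G_\beta)\times\mathbb R^{n-4}$ are pairwise non-isomorphic. By Lemma 1, a type of size at most $n$ without parameters accounts for at most one of them. Hence $p(n)\geq1$.

**Part 3, upper bound.** We may assume that $n$ is large. Let $X$ be the semialgebraic set of pairs $(\mu,\lambda)$, where $\mu$ is an associative multiplication with identity on $\mathbb R^n$ and $\lambda$ is faithful for $\mu$. Parameterizing $X$ by cubes and applying Lemma 1 gives $p(n,N)\le\dim X$.

Let $X_r\subseteq X$ be the semialgebraic set of pairs that have a frame of size $r$. Padding frames with zeros gives $X_{r-1}\subseteq X_r$. Lemma 6 with $L=0$ and $H=A$ gives $X=X_{r_1}$ for $r_1=\lfloor\sqrt n\rfloor+1$.

We claim that there is an absolute constant $C_1\geq1$ such that, for $r\ge1$ and every nonempty semialgebraic $X'\subseteq X_r$,
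$$\dim X'\le C_1rn^2+\max\dim\Theta(A,\lambda,B).\tag{6}$$
The maximum is taken over the points of $X'$ and their frames of size $r$.

To prove (6), let $Y$ be the semialgebraic set of points of $X'$ equipped with the following data:

- a frame of size $r$, with $L$ given by $n$ spanning vectors;
- $2n^2$ coefficients of $\omega$ that witness (F1) on these vectors and the standard basis;
- $2rn^2$ coefficients of the $x_iv_b$ and $u_ay_j$ that witness (F2).

The set $Y$ projects onto $X'$. Let $\sigma$ be the map on $Y$ that records these data, together with $\lambda$, the identity element, the bilinear form $\lambda\circ\mu$, and the matrices of left and right multiplication by all $u_a,v_b$. It records $O(rn^2)$ real numbers. Points in one fiber of $\sigma$ differ only in their multiplications.

Let $\mu,\mu'$ occur in one fiber, and put $\theta=\mu'-\mu$. Each generator of $B$ acts in the same way under $\mu$ and $\mu'$, on both sides. By associativity, the same holds for products of generators. So the two multiplications give the same $B$, and $\theta(B,A)=\theta(A,B)=0$.

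The recorded coefficients in (F2) give $\theta(x_i,y_j)\in B$, so $\theta$ takes values in $B$. We also have $\lambda\circ\theta=0$. Since $\theta(\theta(x,y),z)=\theta(x,\theta(y,z))=0$, the associativity of $\mu+\theta$ is exactly (4). The fiber therefore embeds in $\mu+\Theta(A,\lambda,B)$, which proves (6).

Now let $2\le r\le r_1$, and suppose that $\dim(X_r\setminus X_{r-1})>n^3/24$. By (6), some point of $X_r\setminus X_{r-1}$ has a frame with
$$\dim\Theta\ge n^3/24-C_1rn^2.$$
Since $n$ is large, Lemma 5 applies with $\ell=C_1r$. Its output satisfies (F1), because $x-\chi(x)1\in\mathfrak m$. Lemma 6 with $H=\mathfrak m$ then gives a frame of size $O(\sqrt r)$ for the same point. This point is not in $X_{r-1}$, so $r=O(\sqrt r)$. That is, $r$ is at most an absolute constant $r_0$.

Consequently, $\dim(X\setminus X_{r_0})\le n^3/24$. By (6) and Lemma 4, $\dim X_{r_0}\le n^3/24+O(n^2)$. This proves $p(n,N)\le n^3/24+O(n^2)$.

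**Part 3, lower bound.** Let $n\ge4$, $m=\lfloor n/2\rfloor-1$ and $\Sigma=\{1,\dots,m\}$. The arrays $f=(f_{abc})$ with $f_{abc}=f_{bca}$ form a space of dimension $(m^3+2m)/3$. Let $\mathcal F$ be its open subset on which all entries are positive and the matrix $(f_{aac})_{a,c}$ is invertible. It is nonempty: add a small positive constant to the indicator of $a=b=c$. For $f\in\mathcal F$, put
$$\kappa_f(\boldsymbol x,\boldsymbol y)=\sum_{i<j<l}f_{x_ix_jx_l}\,\delta_{x_i,y_i}\delta_{x_j,y_j}\delta_{x_l,y_l}.$$
On each length, this is a positive combination of kernels $\psi(\boldsymbol x)\psi(\boldsymbol y)$, where $\psi$ is the indicator of $(x_i,x_j,x_l)=(a,b,c)$. Hence $\kappa_f$ is positive definite.

To find its hidden degree, we use a noncommutative version of the Gorenstein algebra of a cubic form (see Iarrobino, 1984). Let $A_f$ have basis $1,v_1,\dots,v_m,w_1,\dots,w_m,\omega$, with
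$$v_av_b=\sum_cf_{abc}w_c,\qquad v_aw_b=w_bv_a=\delta_{a,b}\,\omega.$$
All other products of non-identity basis elements are zero. The only nontrivial instance of associativity is
$$(v_av_b)v_c=f_{abc}\omega=f_{bca}\omega=v_a(v_bv_c).$$

Let $\lambda$ be the coefficient of $\omega$. The form $\lambda(xy)$ is nondegenerate, so $\lambda$ is faithful. With $\varphi(a,b)=1+\delta_{a,b}v_a$, Formula (1) gives $\kappa_f$. The $v_a$ generate $A_f$, because their squares span the same space as the $w_c$. Lemma 1 yields $\mathrm{hd}(\kappa_f)=2m+2$, which is $n$ when $n$ is even.

When $n$ is odd, we add the constant $2^k$ to $\kappa_f$ on strings of length $k$, which preserves positive definiteness. The new kernel has the form (1) for the algebra $A_f\times\mathbb R$, the map $\varphi'=(\varphi,2)$ and the faithful functional $(x,t)\mapsto\lambda(x)+t$. Since $(\varphi'(a,a)-1)^4=(0,1)$, this expression is reduced, and the hidden degree is again $n$.

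Suppose that finitely many types, of size at most $N$ and with at most $p$ parameters, contain all these kernels. The entry $f_{abc}$ is the value of the kernel at $(abc,abc)$, less $8$ if $n$ is odd. By Definition 1, this value is a fixed polynomial in the entries of the $\mathbf Q_i(\beta)$, the coefficients of the linear combination, and the values $\kappa_i(a',a')$ for $a'\in\Sigma$. Hence $\mathcal F$ is covered by finitely many semialgebraic images of sets of dimension at most $p+N+mN$. Therefore
$$p\ge\frac{m^3+2m}{3}-(m+1)N=\frac{n^3}{24}-O(nN).\tag{7}$$
This completes the proof. □

## 4. Consequences for tuning kernels

For hidden degrees two and three, a search needs only three and five fixed systems of recurrence formulas, respectively. What remains to be chosen are the character-wise kernels and the coefficients of the linear combination. In particular, the parameter $\beta$ of Theorem 1 can be absorbed into a linear change of the character-wise kernels. It is still useful when those kernels are fixed in advance.

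For large hidden degree, a grid search over normal forms that cover the whole class has at least $n^3/24-O(n^2)$ dimensions. One might hope to trade parameters for computation by using larger families. Theorem 2 shows that the leading term survives as long as $N=o(n^2)$.

This range is best possible. The left regular representation embeds $A_\kappa$ in $M_n(\mathbb R)$, and $\lambda$ extends linearly, so $p(n,n^2)=0$. Together with (7), this shows that the least size at which parameters can be avoided lies between $(1/12-o(1))n^2$ and $n^2$.

## 5. Future work

We have not determined the coefficient of $n^2$ in $p(n)$. Our lower bound uses about $n/2$ letters, and the optimal count for a fixed alphabet is a separate question. We have run no experiments, and the order-sensitive kernels of type $U$ are natural candidates for an empirical study.

## Appendix A. A proof of Lemma 2

Let $A$ be indecomposable and syntactic, with $\dim A\le4$. By Wedderburn's theorems (Pierce, 1982), $A=S\oplus J$. Here $J$ is the nilpotent radical, and the subalgebra $S$ is a product of matrix algebras over $\mathbb R$, $\mathbb C$ and $\mathbb H$. If $J=0$, then $A$ is $\mathbb R$, $\mathbb C$, $\mathbb H$ or $M_2(\mathbb R)$.

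Assume $J\ne0$, so that $\dim S\le3$. Let $e_i$ be the identities of the factors of $S$, and put $J_{ij}=e_iJe_j$. Since $A$ is indecomposable, the graph with an edge $\{i,j\}$ whenever $J_{ij}\neq0$ is connected. For $S=\mathbb R^3$ or $\mathbb R\times\mathbb C$, this forces $\dim J\ge2$, which is too large. Three cases remain.

**Case $S=\mathbb C$.** Here $J=\mathbb Ct$, and its proper complex subspace $J^2$ is zero. Writing $t\mathrm i=zt$ gives $z^2=-1$. Thus $A=C^\pm$, and only $C^+$ is commutative.

**Case $S=\mathbb R^2$.** We may assume $J_{12}\ne0$. If $\dim J=1$, then $A=U$.

Let $\dim J=2$. If $J^2\ne0$, then $J$ is spanned by $x$ and $x^2$ for some $x$ in a single $J_{ij}$. This forces $i=j$ and $J=J_{ii}$, a contradiction. So $J^2=0$.

If $J=J_{12}$, then $J\cap\ker\lambda$ is a nonzero ideal for every $\lambda$, which is excluded. We are left with $U_{11}$, $U_{22}$ and $U_{21}$. They are distinguished by the matrix $(\dim J_{ij})$, up to a simultaneous permutation of rows and columns.

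**Case $S=\mathbb R$.** Every subspace of $Z=\{z\in J:zJ=Jz=0\}$ is an ideal, and $Z\ne0$. Hence $\dim Z=1$. If $\dim J/J^2=1$, then $A=D_d$.

Otherwise $J^2\ne0$, so $\dim J/J^2=2$ and $J^2=Z=\mathbb R\omega$. Thus $A=E(G)$ for a bilinear form $G$ whose left and right radicals meet trivially. Isomorphism classes correspond to such forms up to congruence and nonzero scaling.

Write $G=G'+G''$ with $G'$ symmetric and $G''$ skew. If $G''=0$, we obtain $G^\pm$. If $G'=0$, we obtain $G^\wedge$. Otherwise, scale $G$ so that $G'(t_1,t_1)=1$ for some $t_1$, and choose $t_2$ with $G'(t_1,t_2)=0$ and $G''(t_1,t_2)=1$. This gives $G_\beta$, where $\beta=\det G'/\det G''$ is an invariant.

**The converse.** Each block is indecomposable and has finitely many minimal ideals. This is clear for the simple blocks. The only minimal ideal is $J$ for $C^\pm$, and $Z$ for $D_d$ and $E(G)$. For $U$ and $U_{ij}$, an ideal is the sum of its intersections with the spaces $e_aAe_b$. Each of these spaces has dimension at most one or is a copy of $D_2$, so there are finitely many ideals. In every case some functional is nonzero on each minimal ideal, and such a functional is faithful. □

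## Appendix B. A proof of Lemma 3

Let $P_1,P_2$ be the two projections of $W$, of dimensions $a+c$ and $q$. Choose a complement $C$ of $\{\alpha:(\alpha,0)\in W\}$ in $P_1$, so that $\dim C=c$. Since $T(W)\subseteq P_2\otimes V^*\otimes P_1$, the subspace
$$T'=T(W)\cap(P_2\otimes V^*\otimes C)$$
has codimension at most $aqm$ in $T(W)$.

The second projection is injective on $W\cap(C\oplus V^*)$. Hence there is a linear map $\tau:V^*\to C$ such that $\alpha=\tau\alpha'$ for all $(\alpha,\alpha')$ in this intersection. Each $f\in T'$ then satisfies $f(x,y,\cdot)=\tau f(\cdot,x,y)$. Equivalently, $f$ is fixed by
$$\Phi_\tau(\alpha_1\otimes\alpha_2\otimes\alpha_3)=\alpha_2\otimes\alpha_3\otimes\tau\alpha_1.$$
Since $\Phi_\tau^3=\tau^{\otimes3}$, it follows that $f\in C^{\otimes3}$.

We bound the fixed space of $\Phi_\tau$ on $C^{\otimes3}$ after complexification. Its dimension does not change when $\tau|_C$ is conjugated. By triangularizing and rescaling the basis, we find conjugates of $\tau|_C$ that converge to a diagonal matrix. The nullity of $\Phi_\tau-1$ cannot decrease in the limit.

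For a diagonal matrix with entries $\tau_i$, the fixed point equations read $f_{jli}=\tau_if_{ijl}$. They leave at most one free coordinate for each cyclic orbit of triples, and there are $(c^3+2c)/3$ orbits. This proves (2).

Reversing the three arguments of $f$ corresponds to exchanging the two summands of $V^*\oplus V^*$, which exchanges $a$ and $b$. For the remaining claims, we may therefore assume $a\le b$. Put $z=m-q\ge0$. Since $q=b+c$, we have $e\ge m+s-2c=a+2b+z$. Consequently,
$$a\le\frac e3,\qquad a(2b+z)\le a(e-a)\le\frac{2e^2}9,\qquad ab(b+z)\le\frac{e^3}{27},$$
the last by the inequality of arithmetic and geometric means. Using $aqm=ac^2+ac(2b+z)+ab(b+z)$ and $n=2c+e$, we obtain
$$n^3-24\Big(aqm+\frac{c^3}3\Big)\ge4c^2e+\frac23ce^2+\frac19e^3\ge\frac{en^2}9.$$
Together with (2) and $2c\le n$, this gives (3). □

## Appendix C. A proof of Lemma 5

We take $\varepsilon$ small in terms of the implied constants below, none of which depends on $\varepsilon$. In particular, $n\ge1/\varepsilon$ is large.

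Let $\Theta'\subseteq\Theta$ have codimension $O(\ell n^2)$. By Lemma 4 and (3), the number $e=n-2c$ of $W(\Theta')$ is $O(\ell)$. We also have $a\le e$, $c\le m$ and $c\le\dim L(\Theta')\le n-m$. Hence
$$a=O(\ell),\qquad m=\frac n2+O(\ell),\qquad\dim L(\Theta')\ge\frac n2-O(\ell).\tag{8}$$

**Step 1: enlarging $B$.** Let $B'$ be the subalgebra generated by $B$ and elements $g_1,\dots,g_j$, and put $d=\dim B'/B$. Let $\Theta_1$ consist of the $\theta\in\Theta$ with $\theta(g_i,\cdot)=0$ for all $i$. Each $\theta(g_i,\cdot)$ is a linear map $A/B\to B$, so $\Theta_1$ has codimension at most $jm(n-m)\le jn^2/4$.

By (4), the set $\{x:\theta(x,\cdot)=0\}$ is a subalgebra. Thus $\theta(B',\cdot)=0$ for $\theta\in\Theta_1$. By (5), the second projection of $W(\Theta_1)$ annihilates $B'$, so $W(\Theta_1)$ has $c\le q\le m-d$. It also has $a=O(\ell)$, because $W(\Theta_1)\subseteq W(\Theta)$. Lemma 4 and (2) now give
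$$\frac{n^3}{24}-\frac{jn^2}4\le\frac{(m-d)^3}3+O(\ell n^2).\tag{9}$$

Starting from $B'=B$, adjoin two generators at a time, as long as some pair raises the dimension by at least three. At every stage $d\ge3j/2$. While $j\le n/18$, (8) gives
$$\frac{(m-d)^3}3\le\frac{(n-3j)^3}{24}+O(\ell n^2)\le\frac{n^3}{24}-\frac{5jn^2}{16}+O(\ell n^2).$$
With (9), this forces $j=O(\ell)$. For small $\varepsilon$, the process therefore cannot reach $n/18-2<j\le n/18$, and it stops with $j=O(\ell)$.

For the final $B'$, (9) gives $m-d\ge n/2-O(\ell)$. Hence
$$d=O(\ell),\qquad\dim B'\le\frac n2+O(\ell),\qquad\dim A/B'\ge3.\tag{10}$$

**Step 2: the homomorphism $\chi$.** By the stopping rule, $B'+\mathbb Rx+\mathbb Ry$ is a subalgebra whenever $x,y$ are independent modulo $B'$. Taking intersections shows that this holds for all $x,y$.

For fixed $x$, left multiplication by $x$ thus acts on $A/(B'+\mathbb Rx)$ and preserves every line. So it acts as a scalar $\chi(x)$. Comparing these actions on the nonzero spaces $A/(B'+\mathbb Rx+\mathbb Rx')$ shows that $\chi$ is linear and multiplicative. Also, $\chi(1)=1$.

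For fixed $y$, the linear map $x\mapsto xy-\chi(x)y$ sends each $x$ into $B'+\mathbb Rx$. It therefore acts on $A/B'$ as a scalar $\chi'(y)$, and
$$xy\equiv\chi(x)y+\chi'(y)x\pmod{B'}.\tag{11}$$

Let $y\in A$. By (10), requiring $\theta$ to vanish whenever an argument lies in $B'+\mathbb Ry$ imposes $O(\ell n^2)$ linear conditions. For small $\varepsilon$, some nonzero $\theta\in\Theta$ satisfies them. For this $\theta$, (4) reads $\theta(xy,z)=\theta(x,yz)$. By (11), this says $\chi'(y)\theta(x,z)=\chi(y)\theta(x,z)$ for all $x,z$. Hence $\chi'=\chi$, and (11) gives $\mathfrak m^2\subseteq B'$ for $\mathfrak m=\ker\chi$.

**Step 3: the subspace $L$.** Let $\Theta_0$ consist of the $\theta\in\Theta$ with $\theta(B',A)=\theta(A,B')=0$, and put $L=L(\Theta_0)\subseteq B$. The codimension of $\Theta_0$ is $O(\ell n^2)$. By (8) and (10),
$$\dim\big((\mathfrak m^2+L)/L\big)\le\dim B'/L=O(\ell).$$

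Let $Z=\{w\in A:\mathfrak mw=w\mathfrak m=0\}$. Since $A=\mathbb R1\oplus\mathfrak m$, every subspace of $Z$ is an ideal. Faithfulness gives $\dim Z\le1$, so $Z=\mathbb R\omega$ for some $\omega$.

For $\theta\in\Theta_0$ and $x,y,z\in\mathfrak m$, (4) reduces to $x\theta(y,z)=\theta(x,y)z$. This element lies in $Z$, because for $v\in\mathfrak m$ the same identity gives
$$vx\,\theta(y,z)=\theta(vx,y)z=0,\qquad\theta(x,y)\,zv=x\theta(y,zv)=0.$$
Since $\theta(1,\cdot)=\theta(\cdot,1)=0$, the values of $\Theta_0$ on $\mathfrak m\times\mathfrak m$ span $L$. We conclude that $\mathfrak mL+L\mathfrak m\subseteq\mathbb R\omega$. □
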